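# CONVERGENCE AND INSTABILITY OF FACTORIZED APPROXIMATE INVERSE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse approximate inverse can be improved by multiplying it by a sparse approximate inverse of the preconditioned matrix, and this step can be repeated. This paper asks whether the product converges to $A^{-1}$ when each factor minimizes the Frobenius norm of the residual exactly, subject to a limit of $k\ge2$ nonzeros per column. It does if $\|I-A\|_F<1$, or if $\|I-A\|_1$ is below a constant depending only on $k$. The situation in the 2-norm is very different. For each fixed $k$ and every sufficiently large $n$ that is a power of four, there is a symmetric positive definite matrix of order $n$ with $\|I-A\|_2\le n^{-1/6}$ on which the updates make the preconditioned matrix exponentially ill-conditioned. Its smallest singular value is at most $\exp(-n^{1/14})$ from step $\sqrt n$ to step $\exp(n^{1/14})$. For $k\ge4$ there are symmetric positive definite matrices with condition number $1+O(k^{-1/2})$ on which the updates never converge. Both phenomena occur in exact arithmetic, for every way of breaking ties, and on open sets of matrices.

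**Key words.** approximate inverse, preconditioning, factorized updates, greedy algorithms, stagnation

**AMS subject classifications.** 65F08, 65F10, 65F35, 65F50

## 1. Introduction

One reason for approximating the inverse of a matrix directly is to avoid the unstable factors that an incomplete factorization can produce. Following Benson and Frederickson [2], one looks for a sparse matrix $M$ that makes $\|I-AM\|_F$ small. When a single sparse matrix is not accurate enough, Chow and Saad [5, §2.4] suggested continuing in product form. Given $M_1,\dots,M_{t-1}$, the next sparse factor solves

$$\min_{M_t}\ \|I-AM_1\cdots M_{t-1}M_t\|_F. \tag{1.1}$$

A product can represent a dense matrix in little storage, and the residual norm never increases. The procedure therefore looks like a safe way of trading memory for accuracy. In this paper we ask whether it is. Does the product converge to $A^{-1}$, and how many factors does it need?

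There are two reasons to expect a favorable answer. First, Gauss–Jordan elimination by columns writes $A^{-1}$ as a product of $n$ matrices with two nonzeros per column. Second, if the sparse corrections are added instead of multiplied, the method is a matching pursuit [12]. It then converges for every nonsingular $A$, at a rate governed by $n$ and the condition number.

Products of approximate inverses have been used by several authors. Wang and Zhang [15] develop a multistep method of the form (1.1), and Chen and Hughes [4] combine a right factor with a left one. Byckling and Huhtanen [3] factor the inverse using two matrix subspaces. We know of no convergence analysis of (1.1) as the number of factors grows.

The existing theory concerns a single matrix $M$. Cosgrove, Díaz and Griewank [6], Grote and Huckle [9], and Chow and Saad [5, §3.1] give conditions on the residual under which $M$ is nonsingular. Chow and Saad also show that an exact zero eigenvalue persists under self-preconditioning [5, §3.3]. Venkovic and Anzt [14] analyze additive iterations for symmetric positive definite (SPD) matrices, and report that optimal approximate inverses of such matrices can be indefinite.

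We solve (1.1) exactly over the matrices with at most $k\ge2$ nonzeros per column, and obtain three results.

1. Every limit point of the preconditioned matrices is an orthogonal projector. They converge to $I$ if $\|I-A\|_F<1$, or if $\|I-A\|_1\le\eta(k)$ (Propositions 3.1 and 3.6).
2. All factors are nonsingular if $\|I-A\|_2\le 1/(4\sqrt{k+1})$. The order $k^{-1/2}$ is sharp. For $k\ge4$ there are SPD matrices within $O(k^{-1/2})$ of the identity whose first factor is singular, and others for which the updates never converge (Corollary 3.3 and Theorem 3.4).
3. Far inside this radius the updates can still be exponentially unstable. For fixed $k$ and large $n=4^N$, there is an SPD matrix with $\|I-A\|_2\le n^{-1/6}$ that needs more than $\exp(n^{1/14})$ factors to reach $\|I-AM_1\cdots M_t\|_F\le1/2$ (Theorem 4.1).

The third statement is the main result. On the same matrix, the additive method needs $O(n\log n)$ steps.

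Some of the ingredients are familiar elsewhere. Keeping the largest Fourier coefficients of a bounded function can produce a function with a much larger maximum [13]; a product of updates turns this growth into an exponential. The sign obstruction of §3.2 resembles one found by Bartlett, Helmbold and Long [1] for deep linear networks. The 1-norm argument of §3.3 is related to recovery results for matching pursuit [8], and the bound on path length in §3.4 is of the usual Łojasiewicz type.

The algorithm is stated in §2. In §3 we study its limit points, the determinants of its factors, and its behavior near a singular matrix. The exponentially slow example is constructed in §4, and two variations are considered in §5.

## 2. Construction of the inverse by factorized updates

Let $A$ be a real nonsingular matrix of order $n$, and let $2\le k\le n$. The number $k$ is the parameter *lfil* of [5]. Problem (1.1) separates by columns, which gives the following algorithm.

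ALGORITHM 2.1. (Factorized updates)

1. *Set $B_0=A$*
2. *For $t=1,2,\dots$ do*
3. &emsp; *For each $j$, let $m_j$ minimize $\|e_j-B_{t-1}m\|_2$ over all $m$ with at most $k$ nonzeros*
4. &emsp; *Set $M_t=[m_1,\dots,m_n]$ and $B_t=B_{t-1}M_t$*
5. *End do*

The minimizer in line 3 need not be unique. Any sequence generated by the algorithm is called a *run*. We write $R_t=I-B_t$. When discussing one step, we omit $t$, denote the columns of $B$ and $R$ by $b_j$ and $r_j$, and mark the new quantities with a prime.

The column $b_j'$ is the orthogonal projection of $e_j$ onto a subspace, so $\|b_j'\|_2\le1$. Since the vectors $e_j+\alpha e_i$ are allowed in line 3, no column residual increases, and

$$\|r_j\|_2^2-\|r_j'\|_2^2\ \ge\ \frac{(b_i,r_j)^2}{\|b_i\|_2^2}\qquad\text{whenever } b_i\ne0. \tag{2.1}$$

For comparison, the additive method replaces $r_j$ by $r_j-Az$, where $z$ is the best vector with at most $k$ nonzeros. Inequality (2.1) then holds with the columns of $A$ in place of the $b_i$. Each step therefore multiplies $\|R\|_F^2$ by at most $1-1/(n\kappa_2(A)^2)$. What distinguishes Algorithm 2.1 is that the vectors available in (2.1) change as it proceeds.

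We use the notation

$$u=n^{-1/2}(1,\dots,1)^T,\qquad D_w=I-(1-w)uu^T .$$

The 1-norm of a matrix is its largest absolute column sum. Unless stated otherwise, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $k$.

## 3. Convergence and stagnation

### 3.1. Limit points

We begin by identifying where a run can end.

PROPOSITION 3.1. *In every run, each limit point of $B_t$ is an orthogonal projector, and $\|R_t\|_F^2$ decreases to the nullity of that projector. The run converges to $I$ if and only if $\|R_t\|_F<1$ for some $t$, and the convergence is then at least linear.*

*Proof.* For $t\ge1$ the columns of $B_t$ have norm at most one. Maximizing (2.1) over $i$ and summing over $j$ gives

$$\|R_t\|_F^2-\|R_{t+1}\|_F^2\ \ge\ \frac1n\,\|B_t^TR_t\|_F^2 . \tag{3.1}$$

Hence $B_t^TR_t\to0$. A limit point satisfies $B^T=B^TB$, so it is an orthogonal projector, and $\|I-B\|_F^2$ is its nullity. If $\|R_t\|_F\le\rho<1$, then $\|B_t^TR_t\|_F\ge(1-\rho)\|R_t\|_F$, and (3.1) gives linear convergence. The converse is clear. □

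### 3.2. The sign of the determinant

Once the individual residuals are small, every factor is close to the identity.

LEMMA 3.2. *Let $M$ have at most $k$ nonzeros per column. Assume that all columns of $I-B$ and of $I-BM$ have 2-norm at most $\rho=1/(4\sqrt{k+1})$. Then $\|M-I\|_1\le2/3$. In particular, $M$ has a nonzero diagonal and $\det M>0$.*

*Proof.* The vector $z=m_j-e_j$ has at most $k+1$ nonzeros, and $\|Bz\|_2\le2\rho$. Since $z=Bz+(I-B)z$,

$$\|z\|_1\le\sqrt{k+1}\,\|z\|_2\le\sqrt{k+1}\,(2\rho+\rho\|z\|_1)=\tfrac12+\tfrac14\|z\|_1 .$$

Thus $\|z\|_1\le2/3$. The segment from $I$ to $M$ contains no singular matrix, so $\det M>0$. □

Because the column residuals never increase, the lemma can be applied at every later step.

COROLLARY 3.3. *Assume that the columns of $R_t$ have 2-norm at most $1/(4\sqrt{k+1})$ for some $t\ge0$. Then all later factors have positive determinant. If also $\det B_t<0$, then every later preconditioned matrix has a negative eigenvalue, and the run does not converge to $I$.*

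For example, let $n\ge64(k+1)$ and $A=I-\gamma uu^T$ with $1<\gamma\le2$. No run converges to $I$. Since $\|I-A\|_F=\gamma$, the constant 1 in Proposition 3.1 cannot be increased. For $\gamma=2$ the matrix $A$ is orthogonal.

This example starts with a negative determinant. The algorithm can also create one.

THEOREM 3.4. *There is an absolute constant $C_0$ with the following property. For each $k\ge4$ and all sufficiently large even $n$, there are SPD matrices $A'$ and $A''$ of order $n$, each satisfying*

$$\|I-A\|_2\le C_0k^{-1/2},\qquad \kappa_2(A)\le1+C_0k^{-1/2},$$

*such that:*

1. *For $A'$, the first factor is unique and singular.*
2. *For every matrix in a neighborhood of $A''$, every run has $\det B_t<0$ for all $t\ge1$, and so does not converge to $I$.*

*Proof.* Put $d=k-1$ and $\lambda=2\sqrt{d-1}+0.1$, so that $\lambda<d$. By Friedman's theorem [7], for all large even $n$ there is a simple $d$-regular graph on $n$ vertices whose adjacency matrix $W$ has norm at most $\lambda$ on $u^\perp$. For $\beta$ between $\beta_0=1/(2d)$ and $\beta_1=2/(d+\lambda)$, let

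$$Z_\beta=I-\beta W .$$

This matrix has exactly $k$ nonzeros in each row and column. Its eigenvalues on $u^\perp$ lie in $[1-\beta\lambda,1+\beta\lambda]\subset(0,2)$, and $Z_\beta u=(1-\beta d)u$.

Let $A_\beta$ equal $Z_\beta^{-1}$ on $u^\perp$, and let $A_\beta u=u$. Then $A_\beta$ is SPD, with

$$\|I-A_\beta\|_2\le\frac{2\lambda}{d-\lambda},\qquad \kappa_2(A_\beta)\le1+\frac{4\lambda}{d-\lambda},\qquad I-A_\beta Z_\beta=\beta d\,uu^T .$$

The first two bounds have the required form.

Let $A$ be $A_\beta$ or a sufficiently close matrix. Then $\sigma_{\min}(A)\ge1/3$, and the columns of $I-AZ_\beta$ have norm at most $3/\sqrt n$. The optimal residuals are no larger, so

$$\|m_j-Z_\beta e_j\|_2\le18/\sqrt n .$$

For large $n$ this is less than $\beta_0$, which forces $M_1$ to have the pattern of $Z_\beta$. Consequently $M_1$ is unique, depends continuously on $A$, and satisfies $\|M_1-Z_\beta\|_2\le18k/\sqrt n$.

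The matrix $Z_{\beta_0}$ is positive definite, while $Z_{\beta_1}$ has exactly one negative eigenvalue. Both have inverses bounded independently of $n$. For large $n$, therefore, $\det M_1$ is positive at $\beta_0$ and negative at $\beta_1$. It vanishes at some intermediate value, which gives $A'$.

Take $A''=A_{\beta_1}$. Near this matrix, $\det B_1<0$ and the columns of $R_1$ have norm at most $3/\sqrt n$. Corollary 3.3 applies when $n$ is large. □

### 3.3. Small residuals in the 1-norm

The next lemma is needed both for matrices near $I$ and for matrices near the projector $D_0$. To cover both cases, we write

$$B=D_wV,\qquad X=I-V,\qquad 0<w\le1 .$$

An update replaces $V$ by $VM$ and leaves $w$ unchanged. Fix a column $j$, and put

$$x=Xe_j,\qquad r=r_j,\qquad g=B^Tr,\qquad z=m_j-e_j,\qquad \Delta=\|r\|_2^2-\|r'\|_2^2 .$$

Then

$$r=D_wx+(1-w)n^{-1/2}u,\qquad x'=x-z+Xz . \tag{3.2}$$

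LEMMA 3.5. *There is a constant $\eta=\eta(k)\in(0,1/5]$ with the following property. Assume that $\|X\|_1\le\eta$, and that either $w=1$ or $n\ge\eta^{-2}$. Then*

$$\|z\|_1\le\tfrac23,\qquad \|z\|_1^2\le2k\Delta,\qquad \Delta\ge\tfrac12\|g\|_\infty^2 . \tag{3.3}$$

*If in addition $\|g-x\|_\infty\le3\eta\|x\|_\infty$, then $\|x'\|_1\le\|x\|_1$.*

*Proof.* By (3.2), all columns of $R$ have 2-norm at most $2\eta$. For small $\eta$, Lemma 3.2 gives $\|z\|_1\le2/3$ and shows that the support $S$ of $m_j$ contains $j$. Writing $B_S$ for the corresponding columns of $B$, the normal equations give

$$B_S^TB_Sz_S=g_S,\qquad \Delta=\|Bz\|_2^2 .$$

The entries of $B^TB-I$ are at most $5\eta$ in modulus. If $5k\eta\le1/10$, then $\Delta$ lies between $0.9\|z\|_2^2$ and $1.1\|z\|_2^2$. This proves the second inequality in (3.3), and the third follows from (2.1).

Now assume the additional hypothesis. The normal equations give $\|z_S-x_S\|_1\le C\eta\|x\|_\infty$. For small $\eta$ we also have

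$$\|z\|_1\ge\sqrt{\Delta/1.1}\ge\tfrac12\|x\|_\infty .$$

Therefore, by (3.2),

$$\|x'\|_1\le\|x\|_1-\|z\|_1+2\|z_S-x_S\|_1+\eta\|z\|_1\le\|x\|_1-(1-\eta-4C\eta)\|z\|_1 .$$

The conclusion follows when $\eta$ is small enough. □

From now on, $\eta$ denotes this constant. The case $w=1$ gives a region of convergence whose size does not depend on $n$.

PROPOSITION 3.6. *If $\|I-A\|_1\le\eta$, then $\|R_t\|_1$ is nonincreasing in every run, and for all $j$ and $t\ge1$,*

$$\|R_te_j\|_2^2\le\|I-A\|_1^2\,\min\left\{\Big(1-\frac1{4n}\Big)^t,\ \frac4t\right\}.$$

*Proof.* Here $x=r$ and $g-x=-X^Tx$, so $\|g-x\|_\infty\le\eta\|x\|_\infty$. By Lemma 3.5 and induction, the 1-norm of each column of $R$ is nonincreasing, and $\Delta\ge\|r\|_\infty^2/4$. The first bound follows from $\|r\|_\infty^2\ge\|r\|_2^2/n$. For the second, $\|r\|_\infty\ge\|r\|_2^2/\|r\|_1$ shows that $\|r\|_2^{-2}$ increases by at least $1/(4\|I-A\|_1^2)$ at each step. □

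### 3.4. A nearly singular product

We now let $w$ be small. The updates then correct the error in $V$, but hardly affect the small singular value coming from $D_w$.

PROPOSITION 3.7. *There is a constant $\delta=\delta(k)>0$ with the following property. Let $n\ge\eta^{-2}$ and $0<w\le\delta$, and suppose that $B_0=D_wV_0$ with $\|I-V_0\|_1\le\delta$. Then every run satisfies*

$$\sigma_{\min}(B_t)\le2w\qquad\text{for }0\le t\le\delta n/w .$$

*Proof.* Write $B_t=D_wV_t$ and $X_t=I-V_t$. It suffices to prove that $\|X_t\|_1\le\eta$ in this range, for then

$$\|B_t^Tu\|_2=w\|V_t^Tu\|_2\le w\sqrt n\,\|V_t^Tu\|_\infty\le2w .$$

Take $\delta\le\eta$. Let $1\le T\le\delta n/w$, and assume that $\|X_t\|_1\le\eta$ for all $t<T$. By (3.2) and (3.3), we already know that $\|X_T\|_1\le1$. We follow a fixed column through two stages.

We have $g=V^TD_wr$, and (3.2) gives $\|D_wr-x\|_\infty\le(\|x\|_1+w)/n$. Hence

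$$\|g-x\|_\infty\le\eta\|x\|_\infty+2(\|x\|_1+w)/n .$$

As long as $\|x\|_\infty\ge(\|x\|_1+w)/(\eta n)$, the last part of Lemma 3.5 applies and keeps $\|x\|_1\le\delta$. If this holds for all $t<T$, there is nothing more to prove for this column. Otherwise, at the first time $t_*$ when it fails,

$$\|x\|_1\le\delta,\qquad \|x\|_2^2\le\|x\|_1\|x\|_\infty\le\frac{2\delta^2}{\eta n}\le\frac{2\delta}{n}. \tag{3.4}$$

For the second stage, let $\Pi=I-uu^T$ and

$$H=\|r\|_2^2-(1-4w)/n .$$

We have $\Pi r=\Pi x$ and $u^Tr=n^{-1/2}(1-w\xi)$, where $\xi\in[0,2]$ is the sum of the entries of $Ve_j$. It follows that, up to and including time $T$,

$$\|\Pi x\|_2^2\le H\le\|\Pi x\|_2^2+4w/n . \tag{3.5}$$

In particular $H\ge0$, and $nH\le6\delta$ at time $t_*$ by (3.4).

Each step decreases $H$ by $\Delta$. Moreover,

$$\|g\|_\infty\ge(1-\eta)\|D_wr\|_\infty\ge(1-\eta)n^{-1/2}\|\Pi x\|_2 ,$$

so (3.3) gives $\Delta\ge\|\Pi x\|_2^2/(4n)$. At a step with $H\ge8w/n$, it follows from (3.5) that $\Delta\ge H/(8n)$, and therefore

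$$\sqrt\Delta\le\sqrt{8n}\,\frac{\Delta}{\sqrt H}\le6\sqrt n\,\big(\sqrt H-\sqrt{H'}\big).$$

These bounds telescope. Over the remaining steps, the sum of the $\Delta$ is at most $8w/n$, and we use the Cauchy–Schwarz inequality. Altogether,

$$\sum_{t_*\le t<T}\sqrt{\Delta}\ \le\ 6\sqrt{6\delta}+\sqrt{8wT/n}\ \le\ 18\sqrt\delta .$$

By (3.2) and (3.3), one step changes $x$ by at most $2\sqrt{2k\Delta}$ in the 1-norm. At time $T$, therefore,

$$\|x\|_1\le\delta+36\sqrt{2k\delta}.$$

This is at most $\eta$ when $\delta$ is small enough. The column was arbitrary, so the induction is complete. □

## 4. Exponential instability near the identity

Proposition 3.7 by itself only says that an ill-conditioned matrix can be slow to invert. We now show that the algorithm can reach the same state from an almost perfectly conditioned matrix.

THEOREM 4.1. *Fix $k\ge2$. For every sufficiently large $n$ that is a power of four, there is an SPD matrix $A$ of order $n$ with $\|I-A\|_2\le n^{-1/6}$ such that every run satisfies*

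$$\sigma_{\min}(AM_1\cdots M_t)\le\exp(-n^{1/14})\qquad\text{for }\sqrt n\le t\le\exp(n^{1/14}). \tag{4.1}$$

*The same holds for every matrix in a neighborhood of $A$. In particular, $\|R_t\|_F>1/2$ for all $t\le\exp(n^{1/14})$.*

The idea is as follows. Each column of $A-I$ has about $\sqrt n$ dominant entries, all positive. On $u^\perp$ their effects nearly cancel. On $u$ they add up, but are offset by a uniform negative background that is too small to be selected. The updates remove the dominant entries a few at a time. Each removal shrinks the eigenvalue belonging to $u$ by a small fraction, and these reductions multiply.

### 4.1. Matrices that commute with translations

Let $\mathbb F$ be the field with $2^N$ elements. We index rows and columns by the additive group $G=\mathbb F\times\mathbb F$, so that $n=4^N$. For $s,\theta\in G$, let

$$\chi_s(\theta)=(-1)^{\mathrm{Tr}(s_1\theta_1+s_2\theta_2)} .$$

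For a real function $f$ on $G$, let $\hat f(s)$ be the average of $f\chi_s$. The norms $\|f\|_{L^p}$ are also defined by averages.

The matrix with entries $\hat f(i+j)$ is symmetric and has eigenvalues $f(\theta)$. The value $f(0)$ belongs to the eigenvector $u$. We call $f$ the *symbol* of this matrix. Products of matrices correspond to products of symbols, and the matrix 1-norm equals

$$\|f\|_W=\sum_s|\hat f(s)| .$$

This norm is submultiplicative and bounds $\max|f|$.

If $B$ has symbol $b$, then all $n$ problems in line 3 of Algorithm 2.1 are translates of the single problem

$$\min\ \|1-bp\|_{L^2}\quad\text{over all $p$ with at most $k$ nonzero coefficients }\hat p(s). \tag{4.2}$$

We call a run *invariant* if at each step it uses the same minimizer $p$ for all columns. The factor then has symbol $p$.

### 4.2. Choice of the matrix

Let $q=2^N-1$, and consider the $q$ points $(y,y^3)\in G$ with $y\ne0$. We use two standard facts about them; see [11, Ch. 9]. The BCH bound states that

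$$\text{no sum of one, two, three or four distinct points is zero.} \tag{4.3}$$

The Carlitz–Uchiyama bound implies that, for $\theta\ne0$, the sum of $\chi_s(\theta)$ over these points is at most $2\sqrt{q+1}+1$ in modulus.

Put the points in random order $s^1,\dots,s^q$, and write $\chi_i$ for $\chi_{s^i}$. By Hoeffding's inequality for sampling without replacement [10], a given partial sum of the $\chi_i(\theta)$ differs from its mean by more than $\sqrt{8q\log q}$ with probability at most $2q^{-4}$. There are at most $q(q+1)^2$ such sums. For large $q$, we may therefore fix an order such that

$$\Big|\sum_{i\le l}\chi_i(\theta)\Big|\le C\sqrt{q\log q}\qquad\text{for all $l$ and all }\theta\ne0. \tag{4.4}$$

Set

$$\mu=q^{-6/7},\qquad \tau=\mu\sqrt q=q^{-5/14}.$$

We will use the following relations, where the limits are for $q\to\infty$:

$$\mu^2\le\tau\mu\le\tau^3\le\mu\le\tau^2,\qquad \frac{(q\mu)^2}{n}\le\tau^3,\qquad q\tau^3\to0,\qquad \frac{\tau^3}{\mu}\to0 . \tag{4.5}$$

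Choose parameters $\mu_1,\dots,\mu_q$ and $w$ with

$$2-\frac iq<\frac{\mu_i}{\mu}<2-\frac iq+\frac1{2q},\qquad 1<w\exp\Big(\sum_i\mu_i\Big)<1+\frac1q . \tag{4.6}$$

The $\mu_i$ decrease and lie in $[\mu,2\mu]$. Define

$$A=D_wV_0,\qquad\text{where $V_0$ has symbol }\ v_0=\exp\Big(\sum_i\mu_i\chi_i\Big).$$

The symbol of $A$ is $v_0(\theta)$ for $\theta\ne0$, and $wv_0(0)$ at $\theta=0$. It is positive, so $A$ is SPD. Summation by parts in (4.4) gives

$$\Big|\sum_{i\ge l}\mu_i\chi_i(\theta)\Big|\le C\tau\sqrt{\log q}\qquad\text{for all $l$ and all }\theta\ne0. \tag{4.7}$$

Also, $\sum\mu_i\ge\mu(3q-1)/2$. For large $n$, it follows that

$$\|I-A\|_2\le C\tau\sqrt{\log q}\le n^{-1/6},\qquad w\le\exp(-1.3\,n^{1/14}). \tag{4.8}$$

### 4.3. The first updates

Let $T=\lfloor q/(k-1)\rfloor$. We show that the first $T$ updates remove nearly all of $V_0$, leaving $D_w$ behind.

LEMMA 4.2. *For large $q$, and all parameters satisfying (4.6), every invariant run has the following properties.*

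1. *In each of the first $T$ steps, every optimal support of size $k$ consists of $0$ and $k-1$ points $s^i$ that have not been used before.*
2. *We have $B_T=D_wV_T$ with $\|I-V_T\|_1=O(q\tau^3)$.*

*Proof.* We prove by induction that, after $t\le T$ steps, the symbol of $V_t$ is

$$v_t=\exp(a+\ell+\zeta),\qquad \ell=\sum_i\nu_i\chi_i ,$$

where the following statements hold for a constant $K=K(k)$.

(a) The scalar $a$ satisfies $|a|\le K\tau^2$.

(b) Exactly $t(k-1)$ indices have been used. We have $|\nu_i|\le K\tau^3$ for the used indices, and $\nu_i=\mu_i$ for the others.

(c) If $i$ is used and $i'$ is unused, then $i-i'\le Kq\tau^3/\mu$.

(d) The function $\zeta$ is a sum of $t$ terms, one for each step, of the form

$$-\sum_{i<i'}\gamma_i\gamma_{i'}\chi_i\chi_{i'}+\psi,\qquad |\gamma_i|\le3\mu,\qquad \|\psi\|_W\le(3k\mu)^3 .$$

Here $i$ and $i'$ range over the indices used in that step.

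These statements hold at $t=0$. Assume them for some $t<T$. Multiplying $B$ by a nonzero scalar does not affect the next preconditioned matrix, so in analyzing the next step we may take $a=0$. In what follows, $q$ is large in terms of $K$, and the implied constants do not depend on $K$.

*Bounds on the current symbol.* Let $l$ be the smallest unused index. By (b) and (c), $\ell$ differs from $\sum_{i\ge l}\mu_i\chi_i$ by $O(Kq\tau^3)$ at every point. Thus (4.5) and (4.7) give

$$|\ell(\theta)|\le\tfrac12\qquad\text{for }\theta\ne0 .$$

We also have $|\nu_i|\le2\mu$ and $\nu_i\le\mu_i$ for all $i$.

By (4.3), different pairs $i<i'$ give different nonconstant characters $\chi_i\chi_{i'}$. Hence (d) yields

$$\|\zeta\|_W=O(\tau^2),\qquad \|\zeta\|_{L^2}=O(\sqrt q\,\mu^2+q\mu^3)=O(\tau^3). \tag{4.9}$$

Property (4.3) also gives

$$\widehat{\ell^2}(0)\le4\tau^2,\qquad |\widehat{\ell^2}(s)|\le8\mu^2\ \ (s\ne0),\qquad \|\ell\|_{L^4}^4\le3\|\ell\|_{L^2}^4\le48\tau^4 . \tag{4.10}$$

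The symbol $b$ of $B$ equals $e^{\ell+\zeta}$ away from $0$. At $0$ we have $0<b(0)\le2$ by (4.6), and $|\ell(0)|\le2q\mu$. Taylor's formula therefore gives

$$b=1+\ell+\tfrac12\ell^2+\varphi_1,\qquad b^2=1+2\ell+2\ell^2+\varphi_2, \tag{4.11}$$

where

$$\|\varphi_1\|_{L^1}+\|\varphi_2\|_{L^1}=O\Big(\|\ell\|_{L^3}^3+\|\zeta\|_{L^1}+\frac{(q\mu)^2}{n}\Big)=O(\tau^3).$$

The last term inside the bracket accounts for the point $\theta=0$.

*The least squares problem on a given support.* The same estimates give $\|1-b\|_{L^2}=O(\tau)$. By Lemma 3.2, every minimizer of (4.2) has $\hat p(0)\ne0$. We therefore consider supports $\{0\}\cup S$, where $S\subset G\setminus\{0\}$ has $k-1$ elements.

Write $p=1+z$ and $g=b-b^2$. The normal equations are

$$\sum_{s'\in\{0\}\cup S}\widehat{b^2}(s+s')\,\hat z(s')=\hat g(s),\qquad s\in\{0\}\cup S .$$

By (4.5), (4.10) and (4.11), the diagonal entries of this system all equal $h=1+O(\tau^2)$, and its other entries are $O(\mu)$. The right-hand side satisfies

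$$\hat g(0)=O(\tau^2),\qquad \hat g(s)=-\hat\ell(s)+O(\tau^3)=O(\mu)\quad(s\ne0).$$

The solution is thus $O(\tau^2)$. Substituting this bound into the equations for $s\in S$, and the result into the equation for $0$, we get

$$\hat z(s)=-\hat\ell(s)+O(\tau^3)\quad(s\in S),\qquad \hat z(0)=\hat g(0)/h+O(\mu^2). \tag{4.12}$$

The decrease in the squared residual norm is

$$\sum_s\hat z(s)\hat g(s)=\frac{\hat g(0)^2}{h}+\sum_{s\in S}\hat\ell(s)^2+O(\mu\tau^3). \tag{4.13}$$

The first term on the right does not depend on $S$.

*The optimal support.* Exchanging one element of an optimal $S$ cannot increase (4.13). Therefore

$$\hat\ell(s)^2\ge\hat\ell(s')^2-C\mu\tau^3\qquad\text{for }s\in S,\ s'\notin S\cup\{0\}. \tag{4.14}$$

At least $k-1$ indices are unused. If some $s\in S$ were not an unused point, then an unused point $s'$ would lie outside $S$. We would have $|\hat\ell(s)|\le K\tau^3$ and $\hat\ell(s')\ge\mu$, contradicting (4.14) for large $q$. So $S$ consists of unused points.

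If $i$ is chosen and $i'$ remains unused, then (4.14) gives $\mu_{i'}-\mu_i\le C\tau^3$. By (4.6), this implies $i-i'\le 2Cq\tau^3/\mu$. Thus (c) is preserved if $K$ is large enough.

*The new symbol.* By (4.12), the new factor has symbol

$$p=(1+\hat z(0))\Big(1+\sum_{s^i\in S}\gamma_i\chi_i\Big),\qquad \hat z(0)=O(\tau^2),\qquad \gamma_i=-\mu_i+O(\tau^3).$$

Expanding the logarithm in the norm $\|\cdot\|_W$, and using $\chi_i^2=1$, gives

$$\log p=\Big(\log(1+\hat z(0))-\tfrac12\sum\gamma_i^2\Big)+\sum\gamma_i\chi_i-\sum_{i<i'}\gamma_i\gamma_{i'}\chi_i\chi_{i'}+\psi,$$

with $\|\psi\|_W\le(3k\mu)^3$. The term in parentheses is the new value of $a$, and it is $O(\tau^2)$. The newly used indices have $\nu_i=\mu_i+\gamma_i=O(\tau^3)$. This proves (a), (b) and (d) for a sufficiently large $K$, and completes the induction.

At time $T$, fewer than $k-1$ indices are unused. By (a), (b) and (4.9),

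$$\|a+\ell+\zeta\|_W=O(\tau^2+\mu+q\tau^3)=O(q\tau^3).$$

Exponentiating gives the second assertion of the lemma. □

### 4.4. Removal of ties

It remains to ensure that the first $T$ steps of every run are invariant.

LEMMA 4.3. *For large $q$ and almost all parameters satisfying (4.6), the minimizer of (4.2) is unique in each of the first $T$ steps.*

*Proof.* Fix disjoint index sets $S_1,\dots,S_{t-1}$ of size $k-1$. Let $S$ and $S'$ be two different index sets of the same size, both disjoint from the earlier ones. Perform least squares updates on the supports given by $S_1,\dots,S_{t-1}$, always including $0$. Then perform one more update with either $S$ or $S'$. The difference between the two squared residual norms is a rational function of $e^{\mu_1},\dots,e^{\mu_q},w$.

This function is not identically zero. Choose $i\in S\setminus S'$, and evaluate it at $w=1$ and $\mu_i=1$, with all other $\mu_{i'}=0$. The initial symbol is $e^{\chi_i}$, and both it and its square are combinations of $1$ and $\chi_i$. On a support that omits $s^i$, property (4.3) makes the normal equations diagonal, and their solution is a positive constant. The first $t-1$ updates therefore only rescale the symbol. The set $S'$ then leaves a nonzero residual. The set $S$ leaves none, because $e^{-\chi_i}$ is also a combination of $1$ and $\chi_i$.

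There are finitely many such rational functions, so almost all parameters avoid their zeros. By Lemma 4.2, every optimal support is among those just compared, and hence it is unique. The coefficients on that support are unique because the preconditioned matrix is nonsingular. □

*Proof of Theorem 4.1.* Choose the parameters as in Lemma 4.3. All runs then coincide for $t\le T$ and are invariant up to that time. By Lemma 4.2 and (4.5), for large $n$,

$$B_T=D_wV_T,\qquad \|I-V_T\|_1<\delta,\qquad T<\sqrt n .$$

Apply Proposition 3.7 starting from $B_T$; it does not require invariance. We obtain $\sigma_{\min}(B_t)\le2w$ for $T\le t\le T+\delta n/w$. Together with (4.8), this proves (4.1).

Suppose that a nonsingular matrix has a unique minimizer in line 3 of Algorithm 2.1. By compactness, all minimizers for nearby matrices are close to that one. Applying this observation $T$ times shows that $\|I-D_w^{-1}B_T\|_1<\delta$ for every run started in a neighborhood of $A$. Proposition 3.7 applies to those runs as well.

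Finally, $\|R_t\|_F\ge1-\sigma_{\min}(B_t)$, and $\|R_t\|_F$ is nonincreasing. This gives the last assertion. □

## 5. Variations

### 5.1. Sparse coefficient matrices

The matrices constructed above are dense, but direct sums of them are sparse. If $B$ is nonsingular and block diagonal, an optimal column has no entries outside its own block, since they would only add an orthogonal component to the residual. The blocks therefore evolve independently. For the matrix of Theorem 4.1, they remain nonsingular by Corollary 3.3.

Let $n_0$ be a sufficiently large power of four. We obtain SPD matrices of arbitrarily large order, with at most $n_0$ nonzeros per column and $\|I-A\|_2\le n_0^{-1/6}$. For $\sqrt{n_0}\le t\le\exp(n_0^{1/14})$, a fraction at least $1/n_0$ of the singular values of $B_t$ are at most $\exp(-n_0^{1/14})$.

### 5.2. Alternating left and right factors

Chow and Saad also proposed multiplying alternately on the two sides [5, (2.5)]. Suppose that each left factor is optimal subject to at most $k$ nonzeros per row. For a matrix with a symbol, the row problem is again (4.2). If the same minimizer is used in every row, the left factor commutes with $B$.

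Consequently, when ties are broken invariantly, the alternating method generates the same preconditioned matrices as an invariant run of Algorithm 2.1. Inequality (4.1) then holds for it, with the same $A$. The first $T$ steps have no ties, so the exponentially small singular value appears under every tie-breaking rule. We have proved that it persists in the alternating method only under invariant tie-breaking.

## 6. Conclusion

Optimal factorized updates converge when the initial residual has Frobenius norm below one, or sufficiently small 1-norm. No bound on the 2-norm that is independent of $n$ guarantees convergence in polynomially many steps, even for SPD matrices. Every factor can be optimal and close to the identity, and every column residual can be nonincreasing, while the product becomes exponentially ill-conditioned.

These are worst-case results. The dimensions in Theorem 4.1 are very large, and its exponents have not been optimized. The theorem concerns the quality of the product as an inverse: in exact arithmetic, one isolated small eigenvalue need not greatly delay a Krylov method. We do not know whether the updates eventually converge for almost every matrix with $\|I-A\|_2\le1/(4\sqrt{k+1})$, or how many factors they need for the discrete Laplacian.
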